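# A Short Proof of Convergence for Symmetric Iterative Proportional Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Iterative Proportional Fitting (SIPF) rescales the rows and columns of a symmetric non-negative matrix $W$ simultaneously towards prescribed marginals $\mathbf f$. Kurras (2015) proves that, whenever these marginals are attainable, the iterates converge to the relative-entropy projection of $W$ with monotone $L_1$-error. We give a short, self-contained proof of the full theorem, including the case that entries vanish in the limit. The idea is to measure progress by the asymmetry of the row-fitted matrix. This quantity is a sum of squares, so the marginals need no convergence analysis of their own. The convergence theorems for traditional and pseudo-symmetric IPF follow in a few more lines.

## 1 INTRODUCTION

Iterative Proportional Fitting (IPF) adjusts a non-negative matrix to given marginals by scaling its rows and its columns in turn. Idel (2016) surveys its long history. Csiszár (1975) shows that the limit is the feasible matrix nearest to the input in relative entropy, even in the presence of zeros. Since the alternation destroys symmetry, a symmetric input is better served by the entry-wise geometric mean of the row-scaled and the column-scaled matrix. Repeating this step gives SIPF. Knight et al. (2014) analyze it for doubly stochastic limits. The general case is the main theorem of Kurras (2015, Theorem 4.3).

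Kurras uses a potential in the style of Pretzel (1980) together with four lemmas: $L_1$-monotony, a volume bound, a description of limit points, and a lemma that turns vanishing divergence into convergence. He then identifies the limit with that of IPF through the uniqueness of biproportional fits (Pukelsheim, 2014). Optimality is inherited from IPF, which he treats by extending a result of Bauschke and Lewis (2000) on Dykstra's algorithm.

The shortest earlier route that we know of is a different one. SIPF is an instance of the generalized iterative scaling of Darroch and Ratcliff (1972), also known as SMART (Byrne, 1993), where the $i$-th constraint averages the $i$-th row sum and column sum. Written out for SIPF, this route bounds the volume of the iterates, shows by telescoping that the divergence between $\mathbf f$ and the current marginals vanishes, and deduces by Pinsker's inequality or a substitute that the marginals converge. Finally it identifies the limit points. It does not give $L_1$-monotony.

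In this work we follow the *row-fitted* matrices that occur halfway through each step. They have row sums $\mathbf f$ by construction. Hence they are bounded, and their limit points are feasible as soon as they are symmetric. Symmetry follows by completing one square, which replaces the volume bound, the divergence of the marginals and the Pinsker step. The same matrices give $L_1$-monotony by the triangle inequality. The proof uses no result on matrix scaling or on projection algorithms.

Several ingredients are not ours. Telescoping the relative entropy and then inserting a limit point as the comparison matrix is classical (Darroch and Ratcliff, 1972; Csiszár, 1975; Byrne, 1993). Splitting a step of generalized iterative scaling into two projections is due to Csiszár (1989). The geometric mean of a matrix and its transpose is known to be its projection to the symmetric matrices, see for example Van Assel et al. (2023). The statement of Lemma 4.2 is due to Kurras, and Pukelsheim (2014) analyzes the $L_1$-error of IPF. Kurras proves it in a supplement that we have not seen, so our argument may overlap with his.

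## 2 PRELIMINARIES

We adopt the notation of Kurras (2015). All matrices are non-negative unless written as a difference. $E(X)$ is the set of positions of the non-zero entries of $X$, and $\|\cdot\|_1$ sums the absolute values of all entries of a vector or matrix. Let $\Omega$ be the set of $m\times n$ matrices without a zero row or column, and $\mathcal S$ the set of symmetric $n\times n$ matrices without a zero row. For positive vectors $\mathbf r,\mathbf c,\mathbf f$ the feasible sets are

$$\begin{aligned}
\Omega(\mathbf r,\mathbf c,W)&:=\{A \mid A\mathbf 1=\mathbf r,\ A^T\mathbf 1=\mathbf c,\ E(A)\subseteq E(W)\},\\
\mathcal S(\mathbf f,W)&:=\{A \mid A\mathbf 1=\mathbf f,\ A=A^T,\ E(A)\subseteq E(W)\}.
\end{aligned}$$

Both are convex. Further, $\Psi(W)$ is the set of all $DWD$ with $D$ a positive diagonal matrix, and $m_G(X,Y):=[\sqrt{x_{ij}y_{ij}}]$.

**Relative entropy.** For $E(A)\subseteq E(X)$, and with $0\log 0:=0$, let

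$$RE(A\|X):=\sum_{ij\in E(X)}\Big(a_{ij}\log\frac{a_{ij}}{x_{ij}}-a_{ij}+x_{ij}\Big).$$

Every summand is non-negative, because $\log t\le t-1$ gives

$$a\log(a/x)\ \ge\ a-x\qquad(a\ge0,\ x>0),\tag{1}$$

with equality only for $a=x$. Since $t\log t$ is strictly convex, $RE(\cdot\|W)$ has at most one minimizer on a convex set $\mathcal M$. This is the *RE-projection* $\mathcal P_{\mathcal M}(W)$. Its existence will come out of the proofs.

## 3 SYMMETRIZATION

We recall the three sequences, each of which starts at $W$.

**IPF-sequence.** For even $k$, the matrix $W^{\langle k+1\rangle}$ arises from $W^{\langle k\rangle}$ by scaling the rows to have sums $\mathbf r$. For odd $k$ the columns are scaled to have sums $\mathbf c$.

**PSIPF-sequence.** For $W\in\mathcal S$ and $\mathbf r=\mathbf c=\mathbf f$, the pseudo-symmetric sequence is $W^{\langle\langle k\rangle\rangle}:=m_G(W^{\langle k\rangle},(W^{\langle k\rangle})^T)$.

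**SIPF-sequence.** For $W\in\mathcal S$, put $\mathbf d^{(k)}:=W^{(k)}\mathbf 1$, $s_i^{(k)}:=f_i/d_i^{(k)}$, and

$$w^{(k+1)}_{ij}:=\sqrt{s^{(k)}_i}\;w^{(k)}_{ij}\,\sqrt{s^{(k)}_j}.\tag{2}$$

By induction $W^{(k)}\in\Psi(W)$. In particular $W^{(k)}$ is symmetric, has the same zeros as $W$, and has positive row sums, so the recursion is well defined. The *row-fitted matrix* $Q^{(k)}:=[s_i^{(k)}w_{ij}^{(k)}]$ has the same zeros too, and it satisfies

$$Q^{(k)}\mathbf 1=\mathbf f,\qquad W^{(k+1)}=m_G\big(Q^{(k)},(Q^{(k)})^T\big).\tag{3}$$

## 4 CONVERGENCE

### 4.1 Convergence of the SIPF-sequence

**Theorem 4.1** (Convergence of SIPF; Kurras, 2015, Theorem 4.3). *Let $W\in\mathcal S$ and $\mathbf f\in\mathbb R^n_{>0}$, and assume $\mathcal S(\mathbf f,W)\neq\emptyset$. Then $W^{(k)}\to\mathcal P_{\mathcal S(\mathbf f,W)}(W)$. Every $W^{(k)}$ lies in $\Psi(W)$, and the error $\|\mathbf f-W^{(k)}\mathbf 1\|_1$ is non-increasing with limit $0$.*

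We need two observations about a single step. In their proofs we write $X:=W^{(k)}$ and $Y:=W^{(k+1)}$, and drop the index $k$ from $Q$, $\mathbf d$ and $s_i$.

**Lemma 4.2** ($L_1$-monotony). *For all $k\ge0$,*

$$\|\mathbf f-\mathbf d^{(k+1)}\|_1\ \le\ \tfrac12\|Q^{(k)}-(Q^{(k)})^T\|_1\ \le\ \|\mathbf f-\mathbf d^{(k)}\|_1 .$$

*Proof.* The number $y_{ij}=y_{ji}$ lies between $q_{ij}$ and $q_{ji}$, so $|q_{ij}-y_{ij}|+|q_{ji}-y_{ji}|=|q_{ij}-q_{ji}|$. With $Q\mathbf 1=\mathbf f$ and $X=X^T$, the triangle inequality gives

$$\|\mathbf f-Y\mathbf 1\|_1\le\|Q-Y\|_1=\tfrac12\|Q-Q^T\|_1\le\|Q-X\|_1=\sum_i|s_i-1|\,d_i=\|\mathbf f-\mathbf d\|_1.\qquad\square$$

**Lemma 4.3** (Entropy drop). *The difference $\delta_k:=RE(A\|W^{(k)})-RE(A\|W^{(k+1)})$ is the same for all $A\in\mathcal S(\mathbf f,W)$, and*

$$\delta_k\ \ge\ \frac12\sum_{i,j}\Big(\sqrt{q^{(k)}_{ij}}-\sqrt{q^{(k)}_{ji}}\Big)^2.\tag{4}$$

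*Proof.* Since $A$ has row and column sums $\mathbf f$, equation (2) gives

$$\delta_k=\sum_{i,j}a_{ij}\log\sqrt{s_is_j}+\|X\|_1-\|Y\|_1=\sum_i f_i\log\frac{f_i}{d_i}+\|X\|_1-\|Y\|_1,$$

in which $A$ no longer appears. By (1) the last sum is at least $\sum_i(f_i-d_i)=\|Q\|_1-\|X\|_1$. Hence

$$\delta_k\ \ge\ \|Q\|_1-\|Y\|_1=\sum_{i,j}\Big(\frac{q_{ij}+q_{ji}}2-\sqrt{q_{ij}q_{ji}}\Big),$$

which is (4). □

*Proof (of Theorem 4.1).* For every $A\in\mathcal S(\mathbf f,W)$ the drops telescope:

$$RE(A\|W)=\delta_0+\dots+\delta_k+RE(A\|W^{(k+1)}).\tag{5}$$

All terms are non-negative, so $\Delta:=\sum_k\delta_k\le RE(A\|W)<\infty$. In particular $\delta_k\to0$.

The matrices $Q^{(k)}$ have row sums $\mathbf f$, hence are bounded. Let $B$ be the limit of any convergent subsequence. Then $B\mathbf 1=\mathbf f$ and $E(B)\subseteq E(W)$, and (4) gives $B=B^T$. Thus $B\in\mathcal S(\mathbf f,W)$.

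Along this subsequence $W^{(k+1)}\to B$ by (3). Therefore $RE(B\|W^{(k+1)})\to0$ along it: a summand with $b_{ij}>0$ tends to $0$ by continuity, and a summand with $b_{ij}=0$ equals $w^{(k+1)}_{ij}$, which tends to $0$. Taking $A=B$ in (5) now yields $RE(B\|W)=\Delta$. As $\Delta$ is a lower bound for $RE(\cdot\|W)$ on $\mathcal S(\mathbf f,W)$, we get $B=\mathcal P_{\mathcal S(\mathbf f,W)}(W)$.

So the bounded sequence $(Q^{(k)})$ has only one limit point and converges to it. By (3) also $W^{(k)}\to B$, and hence $W^{(k)}\mathbf 1\to\mathbf f$. Monotony is Lemma 4.2, and $W^{(k)}\in\Psi(W)$ was noted after (2). □

This completes the proof of the main theorem. The same formulas also give Corollary 4.8 of Kurras (2015) and an explicit rate.

**Corollary 4.4** (Maximality and rate). *The limit $\widehat W$ satisfies $E(A)\subseteq E(\widehat W)$ for all $A\in\mathcal S(\mathbf f,W)$. For all $k\ge1$,*

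$$\|\mathbf f-\mathbf d^{(k)}\|_1^2\ \le\ \frac{2\,\|\mathbf f\|_1\,RE(\widehat W\|W)}{k}.$$

*Proof.* By (5), $RE(A\|W^{(k)})$ is bounded, so $w^{(k)}_{ij}$ cannot tend to $0$ if $a_{ij}>0$. For the rate, note that $\sum_{i,j}(\sqrt{q_{ij}}+\sqrt{q_{ji}})^2\le4\|\mathbf f\|_1$ for each $Q=Q^{(\ell)}$. Lemma 4.2, the Cauchy-Schwarz inequality and (4) give, for every $\ell<k$,

$$\|\mathbf f-\mathbf d^{(k)}\|_1^2\le\tfrac14\|Q^{(\ell)}-(Q^{(\ell)})^T\|_1^2\le2\|\mathbf f\|_1\,\delta_\ell .$$

Sum over $\ell=0,\dots,k-1$ and use $\Delta=RE(\widehat W\|W)$. □

For IPF, bounds of this order are known (Altschuler et al., 2017; Chakrabarty and Khanna, 2021), and Wang (2026) obtains the sharp order $1/k$ for the $L_1$-error.

### 4.2 Convergence of the IPF-sequence

Section 4.1 does not depend on IPF. For completeness we also prove the other two convergence theorems of Kurras (2015). The first proof is essentially that of Csiszár (1975).

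**Theorem 4.5** (Convergence of IPF). *Let $W\in\Omega$, and let $\mathbf r,\mathbf c$ be positive with $\Omega(\mathbf r,\mathbf c,W)\ne\emptyset$. Then $W^{\langle k\rangle}\to\mathcal P_{\Omega(\mathbf r,\mathbf c,W)}(W)$.*

*Proof.* For every feasible $A$, a row step from row sums $\mathbf d$ lowers $RE(A\|\cdot)$ by

$$\delta_k=\sum_i\big(r_i\log(r_i/d_i)-r_i+d_i\big)\ \ge\ 0,$$

and similarly for a column step. So (5) holds for $(W^{\langle k\rangle})$, and $\delta_k\to0$. The iterates are bounded, and any limit point $B$ is approached along indices of one parity. Suppose they are even, the odd case being analogous. Then $B^T\mathbf 1=\mathbf c$. Also $B\mathbf 1=\mathbf r$, because the $i$-th summand of $\delta_k$ is continuous in $d_i>0$, vanishes only at $d_i=r_i$, and tends to infinity as $d_i\to0$. Thus $B$ is feasible. As before, taking $A=B$ in (5) shows that $RE(B\|W)$ attains the lower bound $\sum_k\delta_k$. Hence the projection is the only limit point. □

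### 4.3 Convergence of the PSIPF-sequence

**Theorem 4.6** (Convergence of PSIPF). *Under the assumptions of Theorem 4.1, every $W^{\langle\langle k\rangle\rangle}$ lies in $\Psi(W)$, and $W^{\langle\langle k\rangle\rangle}\to\mathcal P_{\mathcal S(\mathbf f,W)}(W)$.*

*Proof.* We have $W^{\langle k\rangle}=UWV$ for positive diagonal $U,V$, so $W^{\langle\langle k\rangle\rangle}=\sqrt{UV}\,W\sqrt{UV}\in\Psi(W)$. Transposition preserves both $\Omega(\mathbf f,\mathbf f,W)$ and $RE(\cdot\|W)$. Hence the unique minimizer $B=\lim_k W^{\langle k\rangle}$ from Theorem 4.5 is symmetric, and so equals $\mathcal P_{\mathcal S(\mathbf f,W)}(W)$. By continuity $W^{\langle\langle k\rangle\rangle}\to m_G(B,B^T)=B$. □

## 5 CONCLUSION

The entropy drop of one SIPF step is the sum of two non-negative parts: the divergence $RE(\mathbf f\|\mathbf d^{(k)})$ of the marginals, and the sum of squares in (4). Kurras's proof and the direct proofs for generalized iterative scaling use only the sign of the second part, as a volume bound, and extract convergence from the first. We use only the sign of the first part, because the second shows at once that limit points are feasible. Compared with the classical argument, whose telescoping frame we keep, this saves the separate analysis of the marginals. Compared with Kurras's proof, it also removes the uniqueness theorem for biproportional fits and the passage through IPF and Dykstra's algorithm.
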